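\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gum}{\mathrm{Gumbel}}
\newcommand{\Lgs}{\mathrm{Logistic}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of the Logistic Approximation for the Bellman Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value-based reinforcement learning (RL) selects its loss function according to a model of the Bellman error. The main theorem of Lv and Zhou states that this error is approximately Logistic under Gumbel initialization, with an accuracy given by explicit bounds on a Kullback--Leibler (KL) divergence between two Gumbel distributions. This study gives a self-contained proof in about one page. It consists of one induction step, one log-likelihood ratio, and the data processing inequality. It needs neither the optimal $Q$-function nor any piecewise estimate of an integral. We recover the original constants and make explicit two conditions on which the original argument relies: a smallness condition on $1-\gamma$, where $\gamma$ is the discount factor, and the absence of a self-loop at the pair under study. Counterexamples show that neither can be omitted. A further short step proves that the divergence of the Bellman error itself from the Logistic distribution obeys the original bounds for every discount factor.
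\end{abstract}

\section{Introduction}
\label{sec:intro}
Many RL algorithms learn a $Q$-function by reducing the Bellman error, the gap between the two sides of the Bellman equation. Squaring this gap amounts to modeling it as Normal noise. The maximum in the Bellman equation suggests extreme value distributions instead. In \emph{Extreme Q-Learning}, \citet[Appendix A.2.1]{garg} observed that Gumbel-distributed $Q$-values remain Gumbel under deterministic dynamics, with a scale that decays at the rate $\gamma$. \emph{Double Gumbel Q-Learning} \citep{hui} models two Gumbel noise sources and uses the classical fact that the difference of independent Gumbel variables of equal scale is Logistic. The equal-scale model also appears in recent work on offline RL \citep{evc}.

In the Bellman iteration, however, the two scales differ by the factor $\gamma$. \citet[Theorem 1]{lv} addressed this mismatch by bounding a KL divergence, and based their Logistic loss on the result.\footnote{All statement numbers refer to the arXiv text. We have not compared it with the journal version \citep{lvj}.} Theirs is the only proof of the theorem that we know. It draws on five lemmas. It tracks the gap to the optimal $Q$-function through successive iterations, estimates two exponential moments by splitting their integrals into pieces, and inserts these estimates into a mean value argument.

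In parallel, the KL divergence between two Gumbel distributions has a known closed form in terms of the Gamma function. \citet{bauckhage} derived the equivalent Weibull formula by substituting an exponential variable, and \citet[Appendix B.12]{yang} record the Gumbel formula. We use the same substitution and claim no novelty for the formula.

This paper asks: \textit{how little is needed to prove that the Bellman error is approximately Logistic?} We keep the decomposition of the error into two Gumbel variables from \citet{lv}, and contribute the following.
\begin{itemize}[leftmargin=*]
\item We prove their theorem from the definitions. The optimal $Q$-function drops out of the induction. The moment estimates and the mean value argument are replaced by a single use of Jensen's inequality, so no Gamma function has to be estimated either.
\item We turn the Logistic conclusion into an inequality for the Bellman error itself, and show that the original bounds hold for this error at every discount factor.
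\item We identify the conditions that the original statement leaves implicit, and show by examples that it is false without them.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the lemmas and theorems, Section~\ref{sec:sharp} examines their conditions, and Section~\ref{sec:end} concludes. The complete proofs form Appendix~\ref{app}.

\section{Preliminaries}
\label{sec:prelim}
Section~\ref{sec:bellman} sets up the iteration. Section~\ref{sec:dist} collects the textbook facts that the proofs use.

\subsection{Bellman Iteration and Bellman Error}
\label{sec:bellman}
Consider a deterministic Markov decision process with state space $\mathcal S$, action space $\mathcal A$, reward $r(s,a)$, and discount factor $\gamma\in(0,1)$. We write $s'=\mathcal T(s,a)$ for the next state and $\kappa=1-\gamma$. Starting from a random table $\hat Q^0$, the Bellman iteration is
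\begin{equation}
\label{eq:iter}
\hat Q^{t+1}(s,a)=r(s,a)+\gamma \hat V^t(s'),\qquad \hat V^t(s)=\max_a \hat Q^t(s,a).
\end{equation}
The Bellman error at step $t$ is
\begin{equation}
\label{eq:err}
\varepsilon^t(s,a)=\hat Q^t(s,a)-r(s,a)-\gamma \hat V^t(s').
\end{equation}
\citet{lv} index the error by a parameter $\theta$, which their proof treats as the step $t$. The sign in (\ref{eq:err}) is the one used in their proof and in their Logistic location, although their displayed definition has the opposite sign. For that convention, negate the Logistic locations below; all bounds stay the same.

\subsection{Distributions and KL Divergence}
\label{sec:dist}
\begin{definition}[Gumbel and Logistic Distributions]
For a location $\lambda\in\R$ and a scale $\eta>0$, put $z=(x-\lambda)/\eta$. The cumulative distribution functions (CDFs) and densities are
\begin{align*}
\Gum(\lambda,\eta):&\quad P(x)=\exp(-e^{-z}), & p(x)&=\eta^{-1}\exp(-z-e^{-z}),\\
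\Lgs(\lambda,\eta):&\quad P(x)=(1+e^{-z})^{-1}, & p(x)&=\eta^{-1}e^{-z}(1+e^{-z})^{-2}.
\end{align*}
\end{definition}

A $\Gum(\lambda,\eta)$ variable can thus be written $\lambda+\eta G$ with $G\sim\Gum(0,1)$. The mean of $G$ is the Euler--Mascheroni constant $v\approx0.577$. The variable $W=e^{-G}$ is standard exponential, since $\PP(W\ge w)=\PP(G\le-\ln w)=e^{-w}$. Hence $\E[W]=1$, and Jensen's inequality for the strictly concave function $w^\gamma$ gives
\begin{equation}
\label{eq:jensen}
\E[W^\gamma]<1.
\end{equation}

For variables $Y,X$ with densities $q,p$, let $\KL(Y\|X)=\E[\ln (q(Y)/p(Y))]$. We also allow a distribution in place of a variable. The \emph{data processing inequality} \citep{kl} states that applying the same measurable map to both arguments cannot increase the divergence. In particular, if $U$ is independent of $Y$ and independent of $X$, then
\begin{equation}
\label{eq:dpi}
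\KL(U-Y\,\|\,U-X)\le\KL\big((U,Y)\,\|\,(U,X)\big)=\KL(Y\|X).
\end{equation}

\section{Logistic Characterization of the Bellman Error}
\label{sec:main}
Section~\ref{sec:thm} presents the theorem of \citet{lv} with the two lemmas behind our proof. Section~\ref{sec:all} extends its Logistic conclusion.

\subsection{Logistic Approximation under Gumbel Initialization}
\label{sec:thm}
We work under the following assumptions, numbered as in \citet{lv}.

\begin{assumption}
\label{a1}
The action space $\mathcal A$ is finite.
\end{assumption}
\begin{assumption}
\label{a2}
The transition map $\mathcal T:\mathcal S\times\mathcal A\to\mathcal S$ is injective.
\end{assumption}
\begin{assumption}
\label{a3}
The entries $\hat Q^0(s,a)$ are independent, with common distribution $\Gum(\lambda_0,\beta_0)$.
\end{assumption}
\begin{assumption}
\label{a4}
$\kappa<\kappa_0\le\delta_0<1$.
\end{assumption}
The original Assumption~\ref{a4} also asks that $\delta_0$ be small, without saying how small. Theorem~\ref{thm1} states the required smallness explicitly.

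Define deterministic parameters by $\beta_t=\gamma^t\beta_0$, $C_0(s,a)=\lambda_0-r(s,a)$, and
\begin{equation}
\label{eq:param}
A_t(s)=\ln\sum_{a\in\mathcal A}e^{(r(s,a)+C_t(s,a))/\beta_t},\qquad C_{t+1}(s,a)=\gamma\beta_tA_t(s').
\end{equation}
For $t\ge1$, $C_t$ and $\beta_t$ coincide with the parameters of the same names in \citet{lv}.

\begin{lemma}
\label{lem1}
Under Assumptions~\ref{a1}--\ref{a3}, for each $t\ge0$ the entries of $\hat Q^t$ are mutually independent, and
\[
\hat Q^t(s,a)\sim\Gum\big(r(s,a)+C_t(s,a),\beta_t\big),\qquad \hat V^t(s)\sim\Gum\big(\beta_tA_t(s),\beta_t\big).
\]
\end{lemma}
Lemma~\ref{lem1} is the Gumbel propagation of \citet{garg} and \citet[Lemma 4]{lv}. Stated for $\hat Q^t$ itself, it follows from one induction step (Appendix~\ref{app1}). The next lemma measures the cost of changing the scale $\gamma\beta$ to $\beta$. Put
\[
b=\ln\frac1\gamma-\kappa v,
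\]
which is positive because $\ln(1/\gamma)\ge\kappa$.

\begin{lemma}
\label{lem2}
For all $\lambda,c\in\R$ and $\beta>0$,
\[
\KL\big(\Gum(\lambda,\gamma\beta)\,\|\,\Gum(\lambda+c\beta,\beta)\big)=b+e^c\,\E[W^\gamma]-1-c<b+(e^c-1-c).
\]
\end{lemma}
The proof is in Appendix~\ref{app2}. Both bounds of \citet{lv} arise by placing a line above $e^c-1-c$. For $c>0$, the slope of their line is
\[
K=\frac{20}{e^2}+10e^{-e^{1/2}}-\frac12-\frac1{2e}\approx3.946.
\]
Let $c_*\approx2.64$ be the unique positive solution of $e^c-1-c=Kc$.

\begin{theorem}[Logistic approximation of Lv and Zhou]
\label{thm1}
Under Assumptions~\ref{a1}--\ref{a4}, fix $t\ge0$ and a pair $(s,a)$. Write $C=C_t(s,a)$, $\beta=\beta_t$, $A^*=A_t(s')$, and let
\[
X\sim\Gum(\beta A^*,\beta),\qquad Y\sim\Gum(\gamma\beta A^*,\gamma\beta).
\]
\begin{enumerate}[leftmargin=*]
\item If $A^*>0$ and $\kappa A^*\le c_*$, then $\KL(Y\|X)<\ln\frac1\gamma+(1-\gamma)\left[KA^*+\frac3{20}-v\right]$.
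\item If $A^*\le0$, then $\KL(Y\|X)<\ln\frac1\gamma+(1-\gamma)\left[\frac3{20}-A^*-v\right]$.
\item In both cases, $\KL(Y\|X)=O\big(\ln\frac1{1-\kappa_0}+\kappa_0|A^*|\big)$, with implied constant $K$.
\end{enumerate}
Moreover, if $s'\ne s$, the Bellman error is Logistic up to this divergence:
\begin{equation}
\label{eq:logistic}
\KL\big(\varepsilon^t(s,a)\,\|\,\Lgs(C-\beta A^*,\beta)\big)\le\KL(Y\|X).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app3}, also shows that the terms $\frac3{20}$ can be deleted.

\begin{remark}
\label{rem1}
The original statement does not display the conditions $\kappa A^*\le c_*$ and $s'\ne s$. The first quantifies the smallness of $\delta_0$: any $\delta_0$ with $\delta_0A^*\le c_*$ suffices. It also holds automatically whenever the bound in conclusion~1 is at most $10$, because that bound exceeds $K\kappa A^*$ and $10/K<c_*$. It therefore covers the whole regime of small bounds in which the Logistic conclusion was asserted. The second condition provides the independence that the original proof uses. Finally, we write $|A^*|$ in conclusion~3 so that the order is meaningful for negative $A^*$.
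\end{remark}

\subsection{Logistic Approximation for Every Discount Factor}
\label{sec:all}
The divergence $\KL(Y\|X)$ only serves as a proxy for the left side of (\ref{eq:logistic}). For that quantity, no smallness condition is needed.

\begin{theorem}[Direct bounds for the Bellman error]
\label{thm2}
Under Assumptions~\ref{a1}--\ref{a3}, let $s'\ne s$ and keep the notation of Theorem~\ref{thm1}. For every $\gamma\in(0,1)$ and every value of $A^*$,
\begin{align}
\KL\big(\varepsilon^t(s,a)\,\|\,\Lgs(C-\gamma\beta A^*,\beta)\big)&<\ln\tfrac1\gamma-(1-\gamma)v,\label{eq:centered}\\
\KL\big(\varepsilon^t(s,a)\,\|\,\Lgs(C-\beta A^*,\beta)\big)&<\ln\tfrac1\gamma+(1-\gamma)\big[\,|A^*|-v\big].\label{eq:direct}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app4}. Since $K>1$, the bound (\ref{eq:direct}) is smaller than the bound of conclusion~1 for every $A^*>0$, and smaller than that of conclusion~2 for every $A^*\le0$. By (\ref{eq:centered}), a large $A^*$ only calls for a different location and does no harm to the Logistic shape.

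\section{Necessity of the Two Conditions}
\label{sec:sharp}
We now show that both conditions in Remark~\ref{rem1} are needed. In particular, if $\delta_0$ is read as a constant independent of $A^*$, the original conclusions~1 and~3 are false.

\begin{example}
\label{ex1}
Take two actions, let $\mathcal S$ be the set of finite words in these actions, and let $\mathcal T$ append the action to the word. Set $r\equiv0$ and $\beta_0=1$. Then (\ref{eq:param}) gives $A^*=\lambda_0+(t+1)\ln2$. By Lemma~\ref{lem2} with $c=\kappa A^*$, the divergence $\KL(Y\|X)$ minus the bound in conclusion~1 equals
\begin{equation}
\label{eq:gap}
e^c\,\E[W^\gamma]-1-c-Kc-\tfrac3{20}\kappa.
\end{equation}
For any fixed $\gamma$, the divergence grows exponentially in $t$ while the bounds in conclusions~1 and~3 grow linearly, so both eventually fail. For instance, at $\gamma=0.99$ and $A^*=300$, the divergence is about $16.0$ and the bound in conclusion~1 is about $11.8$.

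Next, fix any $c>c_*$ and let $\gamma\to1$, choosing $\lambda_0$ so that $\kappa A^*=c$. Since $\E[W^\gamma]\to1$, the quantity (\ref{eq:gap}) tends to $e^c-1-c-Kc>0$. Hence no larger constant can replace $c_*$ in conclusion~1.
\end{example}

In the original proof, smallness enters at the mean value step. There, a moment bound established at the scale $\gamma\beta$ is applied at an intermediate scale between $\gamma\beta$ and $\beta$.

\begin{example}
\label{ex2}
Take one state and one action, with $r=0$ and $\lambda_0=0$. The map $\mathcal T$ is injective, $s'=s$, and $C=A^*=0$. The Bellman error is $\kappa\hat Q^t(s,a)=\kappa\beta G$. As $\gamma\to1$, the probability of the interval $[-\sqrt\kappa\,\beta,\sqrt\kappa\,\beta]$ tends to $1$ for the Bellman error and to $0$ for $\Lgs(0,\beta)$. The Logistic approximation thus fails, although the bound in conclusion~2 tends to $0$.
\end{example}

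\section{Conclusion and Future Direction}
\label{sec:end}
The Logistic approximation of the Bellman error rests on three facts: the iteration preserves independent Gumbel tables, $\E[W^\gamma]<1$, and subtracting from an independent variable cannot increase the KL divergence. They yield the bounds of \citet{lv} with the best possible constant in the smallness condition. Like the original theorem, our results concern exact iteration with injective transitions and Gumbel initialization. Quantitative versions for merging or stochastic transitions, and for Normal initialization, are natural next steps.

\begin{thebibliography}{9}

\bibitem[arXiv:2612.10124(2026)]{evc}
Extreme-value calibrated Q-learning for diffusion-based offline reinforcement learning.
\newblock \emph{arXiv:2612.10124}, 2026.

\bibitem[Bauckhage(2013)]{bauckhage}
Christian Bauckhage.
\newblock Computing the Kullback-Leibler divergence between two Weibull distributions.
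\newblock \emph{arXiv:1310.3713}, 2013.

\bibitem[Garg et~al.(2023)]{garg}
Divyansh Garg, Joey Hejna, Matthieu Geist, and Stefano Ermon.
\newblock Extreme Q-learning: MaxEnt RL without entropy.
\newblock In \emph{International Conference on Learning Representations}, 2023. arXiv:2301.02328.

\bibitem[Hui et~al.(2023)]{hui}
David Yu-Tung Hui, Aaron Courville, and Pierre-Luc Bacon.
\newblock Double Gumbel Q-learning.
\newblock \emph{Advances in Neural Information Processing Systems}, 36, 2023.

\bibitem[Kullback and Leibler(1951)]{kl}
Solomon Kullback and Richard~A. Leibler.
\newblock On information and sufficiency.
\newblock \emph{Annals of Mathematical Statistics}, 22(1):79--86, 1951.

\bibitem[Lv and Zhou(2023)]{lv}
Outongyi Lv and Bingxin Zhou.
\newblock LLQL: Logistic likelihood Q-learning for reinforcement learning.
\newblock \emph{arXiv:2307.02345}, 2023.

\bibitem[Lv et~al.(2024)]{lvj}
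Outongyi Lv, Bingxin Zhou, and Lin~F. Yang.
\newblock Modeling Bellman-error with logistic distribution with applications in reinforcement learning.
\newblock \emph{Neural Networks}, 2024.

\bibitem[Yang et~al.(2026)]{yang}
Zhen Yang, Wei Tang, Chu Chen, Rui Qian, Yixuan Chen, Fan Yang, and Kangning Cui.
\newblock The KL divergence is never negative, except in PyTorch.
\newblock \emph{arXiv:2611.30835}, 2026.

\end{thebibliography}

\appendix
\section{Proofs for Lemmas and Theorems}
\label{app}

\subsection{Proof for Lemma~\ref{lem1}}
\label{app1}
\begin{proof}
The claims about $\hat Q^0$ are Assumption~\ref{a3}. Suppose the claims about $\hat Q^t$ hold. Multiplying the CDFs in row $s$ gives the distribution of $\hat V^t(s)$:
\[
\PP\big(\hat V^t(s)\le x\big)=\prod_a\exp\big(-e^{(r(s,a)+C_t(s,a)-x)/\beta_t}\big)=\exp\big(-e^{A_t(s)-x/\beta_t}\big).
\]
By (\ref{eq:iter}) and (\ref{eq:param}), it follows that $\hat Q^{t+1}(s,a)\sim\Gum(r(s,a)+C_{t+1}(s,a),\beta_{t+1})$. The entry $\hat Q^{t+1}(s,a)$ depends only on row $\mathcal T(s,a)$ of $\hat Q^t$. Distinct pairs use distinct rows by Assumption~\ref{a2}, so the new entries are mutually independent.
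\end{proof}

\subsection{Proof for Lemma~\ref{lem2}}
\label{app2}
\begin{proof}
At the point $\lambda+\gamma\beta G$, the logarithm of the ratio of the two densities is
\[
\ln\frac{(\gamma\beta)^{-1}\exp(-G-W)}{\beta^{-1}\exp(c-\gamma G-e^cW^\gamma)}=\ln\frac1\gamma-\kappa G+e^cW^\gamma-W-c.
\]
Take expectations, using $\E[G]=v$ and $\E[W]=1$, and then apply (\ref{eq:jensen}).
\end{proof}

\subsection{Proof for Theorem~\ref{thm1}}
\label{app3}
\begin{proof}
Lemma~\ref{lem2} with $\lambda=\gamma\beta A^*$ and $c=\kappa A^*$ gives $\KL(Y\|X)<b+(e^c-1-c)$.
\begin{enumerate}[leftmargin=*]
\item On $[0,c_*]$, the convex function $e^c-1-c$ lies below its chord $Kc$. Hence $\KL(Y\|X)<b+Kc=\ln\frac1\gamma+\kappa[KA^*-v]$.
\item For $c\le0$ we have $e^c\le1$. Hence $\KL(Y\|X)<b-c=\ln\frac1\gamma+\kappa[-A^*-v]$.
\item Since $K>1$ and $\kappa<\kappa_0$, both bounds are at most $\ln\frac1{1-\kappa_0}+K\kappa_0|A^*|$.
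\end{enumerate}

Now let $s'\ne s$. By Lemma~\ref{lem1}, we may take $Y=\gamma\hat V^t(s')$. Then $\varepsilon^t(s,a)=U-Y$, where $U=\hat Q^t(s,a)-r(s,a)\sim\Gum(C,\beta)$. The variables $U$ and $Y$ come from different rows of $\hat Q^t$, so they are independent. For $\mu\in\R$, let $X_\mu=\mu+\beta G$ with $G\sim\Gum(0,1)$ independent of $U$. Conditioning on $G$ and writing $u=e^{-(x-C+\mu)/\beta}$, we get
\[
\PP(U-X_\mu\le x)=\E[e^{-uW}]=\frac1{1+u}.
\]
Thus $U-X_\mu\sim\Lgs(C-\mu,\beta)$, and (\ref{eq:dpi}) yields
\begin{equation}
\label{eq:mu}
\KL\big(\varepsilon^t(s,a)\,\|\,\Lgs(C-\mu,\beta)\big)\le\KL(Y\|X_\mu).
\end{equation}
The choice $\mu=\beta A^*$ is (\ref{eq:logistic}).
\end{proof}

\subsection{Proof for Theorem~\ref{thm2}}
\label{app4}
\begin{proof}
The derivation of (\ref{eq:mu}) used only Assumptions~\ref{a1}--\ref{a3} and $s'\ne s$. Taking $\mu=\gamma\beta A^*$ there and $c=0$ in Lemma~\ref{lem2} gives (\ref{eq:centered}).

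The log-density of $\Lgs(\lambda,\beta)$ at $x$ has derivative $\beta^{-1}\tanh\frac{x-\lambda}{2\beta}$ with respect to $\lambda$, which is at most $1/\beta$ in absolute value. The locations in (\ref{eq:centered}) and (\ref{eq:direct}) differ by $\kappa\beta|A^*|$, so the two log-densities differ by at most $\kappa|A^*|$ everywhere. The two divergences therefore differ by at most $\kappa|A^*|$, which proves (\ref{eq:direct}).
\end{proof}

\end{document}
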